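# Finite Length and Sharp Rates for Progressive Decoupling in Tame Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar has shown that progressive decoupling, with inexact minimization and variable metrics, solves convex linkage problems at a linear rate when metric subregularity holds at the limit. Here the same algorithm, under the same conditions on metrics and errors, is analyzed without that hypothesis. The convex objective is assumed instead to be tame (its subgradient graph is locally definable in an o-minimal structure), which covers all semialgebraic functions. Provided that a primal-dual solution pair exists, the iterates then trace a path of finite length, and the errors in the linkage and the objective are $o(1/k)$, as against the $o(1/\sqrt k)$ of the general theory. If subregularity also holds with a Hölder exponent $\gamma\in(0,1)$, as it does for some $\gamma$ in every semialgebraic problem, the iterates converge at the rate $O(k^{-\gamma/(1-\gamma)})$. This doubles the known exponent. For exact steps, a fixed metric and a unique solution pair, having that rate uniformly near the solution is equivalent to the Hölder condition. An example in the plane shows that tameness cannot be dropped.

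**Keywords:** *convex optimization, linkage problems, progressive decoupling, proximal point algorithm, Hölder metric subregularity, finite length, o-minimal structures, variable metrics.*

## 1 Introduction

Decomposition methods trade one hard optimization problem for a sequence of easy ones, and the worth of the trade depends on how quickly that sequence settles down. We study this question for the *linkage* problem

$$\text{(P)}\qquad \text{minimize }\varphi(z)\text{ subject to }z\in S,$$

in which $S$ is a subspace of a Euclidean space $H$ of dimension $n$, and $\varphi$ is a closed proper convex function on $H$. The dual problem is

$$\text{(D)}\qquad \text{maximize }-\varphi^*(w)\text{ subject to }w\in S^\perp .$$

We assume throughout that their joint optimality condition

$$\bar z\in S,\qquad \bar w\in S^\perp,\qquad \bar w\in\partial\varphi(\bar z) \tag{1.1}$$

can be satisfied. The pairs satisfying it then make up the product $Z\times W$ of the solution sets of (P) and (D). The projections onto $S$ and $S^\perp$ are denoted by $P$ and $P^\perp$, and $\|z\|_J^2$ stands for $\langle z,Jz\rangle$.

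Progressive decoupling was introduced by Rockafellar [16] on the foundation of Spingarn's partial inverses [19]. Our subject is the version in [17].

**Progressive Decoupling Algorithm PDA** (as in [17]). *Given $z^0\in S$, $w^0\in S^\perp$ and positive-definite self-adjoint mappings $J_k$, iterate*

$$\begin{aligned}&\text{(a)}\ \ \hat z^{k+1}\approx\operatorname{argmin}\varphi^k\ \text{ for }\ \varphi^k(z)=\varphi(z)-\langle w^k,z\rangle+\tfrac12\|z-z^k\|_{J_k}^2,\\ &\text{(b)}\ \ z^{k+1}=P\hat z^{k+1},\qquad w^{k+1}=w^k-J_kP^\perp\hat z^{k+1}.\end{aligned}$$

Under conditions recalled in Section 2, the iterates converge to a pair in $Z\times W$. The main result of [17], Theorem 2.5 there, adds that their distance from $Z\times W$ decreases linearly if the partial inverse $T$ of $\partial\varphi$ is metrically subregular at the limit. Later extensions allow semidefinite proximal terms [13], nonsymmetric metrics [4] and lagged stopping criteria [21], and their rates rest on the same kind of hypothesis. Subregularity is automatic for piecewise linear-quadratic $\varphi$. However, it fails for an objective as simple as $z^4$, and it can fail in semidefinite programming. In such cases [17] gives no rate.

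What is known then comes from the theory of averaged mappings, which applies to exact steps in a fixed metric. The residual is $o(1/\sqrt k)$; see Davis and Yin [5]. If $T$ is subregular with a Hölder exponent $\gamma\in(0,1)$, the distance to the solution set is

$$O\big(k^{-\gamma/(2(1-\gamma))}\big). \tag{1.2}$$

This was shown by Li and Mordukhovich [11] for the proximal point algorithm, and by Borwein, Li and Tam [3] for averaged iterations, with semialgebraic applications. Liu and Lourenço [14] extended that analysis to more general error bounds and to definable operators.

More is known for descent methods. The theory of Łojasiewicz and Kurdyka [10] yields paths of finite length and better exponents. Attouch and Bolte [1] carried it over to proximal minimization, which is the case $S=H$ of PDA. It also reaches Douglas–Rachford splitting when one function is smooth and the step is small [12]. That theory needs a function which decreases at each step by a multiple of the squared step length and whose slope is bounded by a multiple of the step length. No such function is at hand for PDA in general. The method seeks a saddle point, and its iterates may spiral.

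We show that the conclusions of the descent theory hold for PDA nonetheless, when $\varphi$ is convex and tame. The path has finite length, the residual is $o(1/k)$, and under Hölder subregularity the exponent in (1.2) is doubled. To our knowledge this is new even for exact steps with $J_k=I$ and semialgebraic $\varphi$. Residuals of order $1/k$ can be obtained for all convex problems by modifying the iteration with an anchor (see [15]), but here the iteration is left as it is.

The proof rests on a rigidity property of monotone mappings. A path can be much longer than its diameter only by turning many times, and turning with little contraction forces $T$ to resemble a skew linear mapping locally. For convergence to be slow, the period of the turning must grow as the solution is approached. Tameness places the different periods in a continuous family. Monotonicity then forces that family to travel a distance comparable to the length of the spirals, while tameness bounds how far it can travel.

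Section 2 states the assumptions and derives the main theorem from an estimate for monotone mappings. Section 3 proves that estimate. Section 4 shows that the new exponent is exact, and that without tameness (1.2) cannot be improved.

## 2 Formulation details and results for tame objectives

Our conditions on the algorithm are those of [17, Theorem 2.5]. Each $J_k$ maps $S$ into $S$ and $S^\perp$ into $S^\perp$. The mappings $M_k=J_kP+J_k^{-1}P^\perp$ satisfy

$$\alpha_k^{-1}\|u\|_{M_{k-1}}\le\|u\|_{M_k}\le\alpha_k\|u\|_{M_{k-1}}\ \text{ for all }u,\qquad \alpha_k\ge1,\quad \textstyle\prod_k\alpha_k<\infty. \tag{2.1}$$

This restates condition (2.6) of [17]. It implies that $\sum_k\|M_k-M_{k-1}\|<\infty$ and that $M_k$ has a positive-definite limit $M_\infty$. The minimization in step (a) stops when there is $\xi^k\in\partial\varphi^k(\hat z^{k+1})$ with

$$\|\xi^k\|_{J_k^{-1}}\le\varepsilon_k\min\{1,\|\hat z^{k+1}-z^k\|_{J_k}\},\qquad \varepsilon_k\ge0,\quad\textstyle\sum_k\varepsilon_k<\infty. \tag{2.2}$$

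By [17, Theorem 2.3], $(z^k,w^k)$ then converges to some $(\bar z,\bar w)\in Z\times W$. We write

$$u^k=z^k+w^k,\qquad \bar u=\bar z+\bar w,\qquad U=Z+W.$$

The partial inverse $T$ is given by

$$\operatorname{gph}T=\{(Pz+P^\perp w,\ Pw+P^\perp z)\mid w\in\partial\varphi(z)\}.$$

It is maximal monotone [19], and $T^{-1}(0)=U$. Iteration $k$ produces the subgradient

$$\hat w^{k+1}=w^k-J_k(\hat z^{k+1}-z^k)+\xi^k\in\partial\varphi(\hat z^{k+1}).$$

By step (b), the point of $\operatorname{gph}T$ corresponding to $(\hat z^{k+1},\hat w^{k+1})$ is $(p^k,v^k)$, where

$$p^k=u^{k+1}+P^\perp\xi^k,\qquad v^k=M_k(u^k-u^{k+1})+P\xi^k. \tag{2.3}$$

The *residual* $v^k$ measures the violation of the linkages in (1.1), since

$$\|v^k\|^2=\operatorname{dist}^2(\hat z^{k+1},S)+\operatorname{dist}^2(\hat w^{k+1},S^\perp).$$

In place of a modulus of subregularity we use a function. Fix any $\varrho>0$ and let

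$$\mu(s)=\sup\{\operatorname{dist}(p,U)\mid v\in T(p),\ \|p-\bar u\|\le\varrho,\ \|v\|\le s\}. \tag{2.4}$$

Since $\operatorname{gph}T$ is closed, compactness gives $\mu(s)\to0$ as $s\to0$. We call $T$ *subregular of order $\gamma$ at $\bar u$* if $\mu(s)=O(s^\gamma)$ for some $\varrho$. Order 1 is the metric subregularity assumed in [17].

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^d$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and has only finite unions of points and intervals as its subsets of $\mathbb R$. Its members are called *definable*, as are mappings whose graphs belong to it.

**Definition 2.1** (tameness). *The function $\varphi$ is tame at $(\bar z,\bar w)$ if the intersection of $\operatorname{gph}\partial\varphi$ with some ball around $(\bar z,\bar w)$ is definable in some o-minimal structure.*

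This holds everywhere if $\varphi$ itself is definable. It therefore covers semialgebraic functions, and more generally functions built from those, the exponential, the logarithm, and analytic functions restricted to compact boxes [7]. We need three standard facts, found in [6, Chapters 1, 3, 6] and [7, Section 4].

- **(T1)** A set described by a first-order formula involving definable sets is definable.
- **(T2)** A definable set-valued mapping has a definable selection on its domain.
- **(T3)** The domain of a definable mapping from a subset of $\mathbb R$ into $\mathbb R^d$ splits into finitely many points and open intervals, on each of which every coordinate is continuous and either constant or strictly monotone. If the mapping depends definably on parameters, the number of pieces is bounded independently of them.

Along with (T3) we use the fact that a curve in $\mathbb R^d$ with monotone coordinates has total variation at most $\sqrt d$ times its diameter. The letters $C$ and $c$ denote positive constants that may change from line to line.

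**Theorem 2.2** (finite length and rates for PDA without metric subregularity). *Let PDA be executed under the conditions above, and suppose the convex function $\varphi$ is tame at the limit $(\bar z,\bar w)$.*

(a) *For every $\gamma\in(0,1)$ there is $C$ such that, for all large $k$,*

$$\sum_{j\ge k}\|u^{j+1}-u^j\|\le C\mu(C\|v^k\|)+C\|v^k\|^\gamma. \tag{2.5}$$

(b) *The length $\sum_k\|u^{k+1}-u^k\|$ is finite, and*

$$\|v^k\|=o(1/k),\qquad |\varphi(\hat z^{k+1})-\min\text{(P)}|=o(1/k).$$

(c) *If $T$ is subregular of order $\gamma\in(0,1)$ at $\bar u$, then*

$$\|u^k-\bar u\|=O\big(k^{-\gamma/(1-\gamma)}\big),\qquad \|v^k\|+|\varphi(\hat z^{k+1})-\min\text{(P)}|=O\big(k^{-1/(1-\gamma)}\big). \tag{2.6}$$

*Such a $\gamma$ exists whenever $\varphi$ is semialgebraic.*

**Proof.** We verify the hypotheses of Theorem 3.1 below, whose proof is independent of this one.

Step (b) gives $\|\hat z^{k+1}-z^k\|_{J_k}=\|u^{k+1}-u^k\|_{M_k}$. Hence (2.2) and (2.3) imply, for large $k$,

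$$c\|v^k\|\le\|u^{k+1}-u^k\|\le C\|v^k\|,\qquad \|\xi^k\|\le C\varepsilon_k\|v^k\|. \tag{2.7}$$

In particular $(p^k,v^k)\to(\bar u,0)$. Since $M_k(p^{k-1}-p^k)-v^k=M_kP^\perp(\xi^{k-1}-\xi^k)-P\xi^k$, we also have

$$\|M_k(p^{k-1}-p^k)-v^k\|\le C(\varepsilon_{k-1}+\varepsilon_k)(\|v^{k-1}\|+\|v^k\|). \tag{2.8}$$

Next let $\tilde u\in U$. Monotonicity gives $\langle v^k,p^k-\tilde u\rangle\ge0$, so

$$\|p^k-\tilde u\|_{M_k}\le\|p^k+M_k^{-1}v^k-\tilde u\|_{M_k}.$$

By (2.3), the points $p^k$ and $p^k+M_k^{-1}v^k$ are within $C\|\xi^k\|$ of $u^{k+1}$ and $u^k$, respectively. Moreover $\|\xi^k\|\le C\varepsilon_k(\|u^k-\tilde u\|+\|u^{k+1}-\tilde u\|)$. For large $k$, and with $C$ independent of $\tilde u$, it follows that

$$\|u^{k+1}-\tilde u\|_{M_{k+1}}\le\alpha_{k+1}\frac{1+C\varepsilon_k}{1-C\varepsilon_k}\|u^k-\tilde u\|_{M_k}.$$

These factors have a finite product, so $\|\bar u-\tilde u\|\le C\|u^k-\tilde u\|$. Taking $\tilde u$ nearest to $u^k$ yields $\|u^k-\bar u\|\le C\operatorname{dist}(u^k,U)$. Applied at $k+1$, this gives for large $k$

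$$\|p^k-\bar u\|\le C\big(\operatorname{dist}(p^k,U)+\|v^k\|\big)\le C\big(\mu(\|v^k\|)+\|v^k\|\big). \tag{2.9}$$

Decreasing $\varrho$ can only decrease $\mu$, so we may suppose that

$$G=\{(p,v)\in\operatorname{gph}T\mid\|p-\bar u\|\le2\varrho,\ \|v\|\le\varrho\}$$

is definable. For $p$ as in (2.4), the nearest point of $U$ lies within $2\varrho$ of $\bar u$. Thus $\mu$ is definable on $[0,\varrho]$ by (T1).

The substitution $(p,v)\mapsto(M_\infty^{1/2}p,M_\infty^{-1/2}v)$ preserves monotonicity and definability, and it replaces $M_k$ by $M_\infty^{-1/2}M_kM_\infty^{-1/2}\to I$. By (2.8) and (2.9), Theorem 3.1 applies to a tail of the transformed sequence, with $\psi(s)=C\mu(\min\{Cs,\varrho\})+Cs$. In the original variables it says that, for large $k$,

$$\ell_k:=\sum_{j\ge k}\|v^j\|\le C\mu(C\|v^k\|)+C\|v^k\|^\gamma,\qquad \sup_{j\ge k}\|v^j\|\le C\|v^k\|. \tag{2.10}$$

With (2.7), this proves (a) and the finiteness of the length. It also gives

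$$k\|v^k\|\le C\ell_{\lfloor k/2\rfloor}\to0. \tag{2.11}$$

The subgradient inequalities at $\bar z$ and $\hat z^{k+1}$ read

$$\langle\bar w,P^\perp v^k\rangle\le\varphi(\hat z^{k+1})-\varphi(\bar z)\le\langle p^k-\bar z,v^k\rangle,$$

so the error in the objective is $O(\|v^k\|)$. This completes (b).

In (c), (2.10) becomes $\ell_k\le C(\ell_k-\ell_{k+1})^\gamma$. Put $\nu=(1-\gamma)/\gamma$. As long as $\ell_{k+1}>0$, convexity of $t\mapsto t^{-\nu}$ gives

$$\ell_{k+1}^{-\nu}-\ell_k^{-\nu}\ge\nu\,\ell_k^{-1/\gamma}(\ell_k-\ell_{k+1})\ge c. \tag{2.12}$$

Hence $\ell_k=O(k^{-1/\nu})$. Now (2.6) follows from $\|u^k-\bar u\|\le C\ell_k$ and (2.11).

Finally, if $\varphi$ is semialgebraic then so is $\mu$. By its Puiseux expansion, $\mu$ either vanishes near 0 or is asymptotic to a positive multiple of $s^{\gamma^*}$ for some rational $\gamma^*>0$. □

Apart from the estimate on objective values, this proof uses only (2.3), the error and metric conditions, and the fact that $T$ is maximal monotone and locally definable. The conclusions about length, residuals and iterates therefore also hold for the exact proximal point algorithm with a constant parameter, applied to any definable maximal monotone mapping on $H$ that has a zero. By [8] and (T1), that includes the Douglas–Rachford iteration for two definable maximal monotone mappings whose sum has a zero.

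**Example 2.3** (semidefinite programming). *Let $H$ be a space of symmetric matrices, let $A,B\in H$, and let $\varphi(z)=\langle A,z\rangle$ when $B+z\succeq0$, with $\varphi(z)=\infty$ otherwise. Then (1.1), assumed solvable, is the system*

$$B+z\succeq0,\quad A-w\succeq0,\quad z\in S,\quad w\in S^\perp,\quad \langle A,B\rangle+\langle A,z\rangle-\langle B,w\rangle=0.$$

*If its degree of singularity in the sense of [20] is at most $d$, where $d\ge1$, then $\|u^k-\bar u\|=O(k^{-1/(2^d-1)})$. For $d=1$ the error in the iterates is $O(1/k)$ and the residual is $O(1/k^2)$.*

**Detail.** Sturm's error bound [20] says that, on bounded sets, a violation of size $\epsilon$ in such a system puts a point within $O(\epsilon^{2^{-d}})$ of its solution set. A pair $(z,w)\in\operatorname{gph}\partial\varphi$, corresponding to $(p,v)\in\operatorname{gph}T$, satisfies both matrix inequalities. It violates the subspace conditions by at most $\|v\|$ and the last equation by $|\langle z,w\rangle|=|\langle p,v\rangle|$. So Theorem 2.2(c) applies with $\gamma=2^{-d}$. □

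## 3 The underlying estimate for monotone mappings

For points $g=(p,v)$ and $g'=(p',v')$ of $H\times H$, let

$$K(g,g')=\langle p-p',v-v'\rangle,\qquad [g,g']=\langle p,v'\rangle+\langle p',v\rangle.$$

Expanding both sides verifies the identity

$$[g-g',h-h']=K(g,h')+K(g',h)-K(g,h)-K(g',h'). \tag{3.1}$$

Throughout this section, $G\subset H\times H$ is a definable set that contains $(\bar u,0)$ and is monotone, meaning that $K\ge0$ on $G\times G$. The function $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing, definable in the same structure, and tends to 0 at 0. We fix $\gamma\in(0,1)$.

**Theorem 3.1** (length of proximal paths). *There are constants $C,s_1>0$, depending only on $G,\bar u,\psi,\gamma$, with the following property. Suppose that $(p^k,v^k)\in G$ and $v^k\to0$, that $M_k\to I$ are self-adjoint, and that for a summable sequence $\eta_k\ge0$*

$$\begin{gathered}\|p^k-\bar u\|\le\psi(\|v^k\|),\qquad \|M_k-M_{k-1}\|\le\eta_k,\\ \|M_k(p^{k-1}-p^k)-v^k\|\le\eta_k(\|v^{k-1}\|+\|v^k\|).\end{gathered} \tag{3.2}$$

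*Then, for all large $k$,*

$$\sum_{j\ge k}\|v^j\|\le C\big(\psi(2\|v^k\|)+\|v^k\|^\gamma\big),\qquad \sup_{j\ge k}\|v^j\|\le1.1\,\|v^k\|. \tag{3.3}$$

*If $M_k\equiv I$ and $\eta_k\equiv0$, this holds for every $k$ with $\|v^k\|\le s_1$.*

The proof comes at the end of the section. It consists in bounding how long the residual can stay near a given level $s$.

We need a constant depending only on $n$. Fix numbers $\frac1{16}>y_0>y_1>\dots>y_n=\frac1{64}$. The matrix $(y_{\max\{i,j\}})_{i,j=0}^n$ has determinant $y_n\prod_{i=1}^n(y_{i-1}-y_i)\ne0$. Choose $\kappa\in(0,1)$ so small that every matrix within $5\kappa$ of it, entry by entry, is nonsingular.

**Definition 3.2** (plateaus and vortices). *An $s$-plateau of duration $N$ is a list of points $g_j=(p_j,v_j)\in G$, $0\le j\le N$, with $\|v_j\|\le s$, whose steps $\delta_j=p_{j-1}-p_j$ satisfy*

$$s/4\le\|\delta_j\|\le s,\qquad\|v_j-\delta_j\|\le\kappa s/64\qquad(1\le j\le N), \tag{3.4}$$

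$$\sum_{j=1}^{N-1}\|\delta_{j+1}-\delta_j\|^2\le18s^2,\qquad\sum_{j=1}^{N-l}K(g_j,g_{j+l})\le5l^2s^2\qquad(1\le l<N). \tag{3.5}$$

*For positive $s,L,\tau$, an $(s,L,\tau)$-vortex is a triple of points $g_i=(p_i,v_i)\in G$, $i=0,1,2$, with*

$$\|v_i\|\le s,\qquad\|p_i-p_0\|\le Ls,\qquad|\langle p_1-p_0,v_2-v_0\rangle|\ge\kappa Ls^2/16, \tag{3.6}$$

$$K(g_0,g_1)+K(g_0,g_2)+K(g_1,g_2)\le L^2s^2/\tau. \tag{3.7}$$

*Its position is $(p_0,p_1,p_2)$ and its velocity is $(v_0,v_1,v_2)$. Its shape is $(a_1,a_2,b_1,b_2)$, where $a_i=(p_i-p_0)/(Ls)$ and $b_i=(v_i-v_0)/s$.*

A vortex can be pictured as a triangle that moves at speed $s$, turns in time $L$, and needs at least time $\tau$ to contract. Note that $\|a_i\|\le1$ and $\|b_i\|\le2$, and that a vortex remains one when $\tau$ is lowered. The first lemma, which uses only monotonicity, shows what it costs to change the turning time.

**Lemma 3.3** (rigidity). *Let $\theta\in(0,1]$ and $\sigma_\theta=\kappa\theta/4000$, and suppose $L\le\sigma_\theta\tau$. For each $\lambda\in[L,(1+\theta)L]$, let a $(t_\lambda,\lambda,\tau)$-vortex be given, with $t_\lambda\in[s/2,s]$. Suppose that position, velocity and shape have finite total variations $V_p,V_v,V_*$ as functions of $\lambda$. If $V_*\le\sigma_\theta$, then*

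$$V_pV_v\ge\tfrac12\sigma_\theta^2\,\tau s^2.$$

**Proof.** Write $\sigma=\sigma_\theta$. Take two members $(g_i)$ and $(g_i')$ of the family, with parameters $t,\lambda$ and $t',\lambda'$. Let $\Delta_p,\Delta_v,\Delta_*$ be the distances between their positions, velocities and shapes. By (3.1),

$$K(g_i,g_j')+K(g_i',g_j)=K(g_i,g_j)+K(g_i',g_j')+[g_i-g_i',g_j-g_j'].$$

Monotonicity and (3.7) therefore give $0\le K(g_i,g_j')\le8L^2s^2/\tau+2\Delta_p\Delta_v$ for all $i,j$. Put

$$E=[g_1-g_0,g_2-g_0],\qquad E'=[g_1-g_0,g_2'-g_0'].$$

Using (3.1) again, we obtain

$$|E|\le\lambda^2t^2/\tau,\qquad|E'|\le16L^2s^2/\tau+4\Delta_p\Delta_v.$$

In terms of shapes, $E=\lambda t^2(\langle a_1,b_2\rangle+\langle a_2,b_1\rangle)$ and $E'=tt'(\lambda\langle a_1,b_2'\rangle+\lambda'\langle a_2',b_1\rangle)$. Hence

$$(\lambda-\lambda')\langle a_1,b_2\rangle=\frac{E'}{tt'}-\frac{\lambda'E}{\lambda t^2}-\lambda\langle a_1,b_2'-b_2\rangle-\lambda'\langle a_2'-a_2,b_1\rangle.$$

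Since $|\langle a_1,b_2\rangle|\ge\kappa/16$, it follows that

$$\frac\kappa{16}|\lambda-\lambda'|\le\frac{68L^2}\tau+\frac{16\Delta_p\Delta_v}{s^2}+6L\Delta_*. \tag{3.8}$$

Divide the range of $\lambda$ into $m=\lfloor\sigma\tau/L\rfloor\ge\sigma\tau/(2L)$ equal parts. The increment of position exceeds $3V_p/m$ on fewer than $m/3$ of them, and likewise for velocity and shape. So on some part none of the three bounds is exceeded. Apply (3.8) to its endpoints and multiply by $m/L$ to get

$$250\sigma=\frac{\kappa\theta}{16}\le68\sigma+\frac{288V_pV_v}{\sigma\tau s^2}+18\sigma.$$

This implies the claim. □

The next lemma finds vortices in any plateau that has no long straight stretch. It is where finite dimension enters.

**Lemma 3.4** (turning produces vortices). *There are $N_0$ and $c_1\in(0,1)$, depending only on $n$, with the following property. Let an $s$-plateau have duration $N\ge N_0$, and suppose for an integer $\Lambda\in[1,N/2]$ that*

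$$\|p_j-p_{j+\Lambda}\|\le\Lambda s/8\qquad(0\le j\le N-\Lambda). \tag{3.9}$$

*Then there are numbers $N_L\in[0,N]$, indexed by the powers of two $L\in[N^{1/3},2\Lambda]$, such that $\sum_LN_L\ge\kappa N/4$ and the plateau contains an $(s,L,c_1N_L)$-vortex whenever $N_L>0$.*

**Proof.** By scaling, take $s=1$. For a block $I\subset\{1,\dots,N\}$ of consecutive indices, let $m_I$ be the mean of $\delta_j$ over $I$. Call an index $i\in\{1,\dots,N\}$

- *bent* if $|\langle\delta_i-m_I,m_I\rangle|>\kappa$ for some block $I\ni i$ with $|I|\le\Lambda$;
- *rough* if $\|\delta_j-\delta_i\|>\kappa$ for some $j$ with $|j-i|\le N^{1/3}$;
- *marked* if it is bent or rough.

For a rough $i$, the Cauchy–Schwarz inequality gives $\kappa^2<N^{1/3}\sum_{|j-i|\le N^{1/3}}\|\delta_{j+1}-\delta_j\|^2$. By (3.5), there are at most $54N^{2/3}/\kappa^2$ rough indices. Choose $N_0$ so that this is at most $\kappa N/4$ and also $\kappa N^{1/3}\ge64$.

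*Step 1: every $j\le N/2+1$ is the first index of a block $I$ with $|I|\le\Lambda$ that has more than $\kappa|I|$ marked indices.*

Suppose this fails for $j$. Then $j$ itself is unmarked. Let $m_l$ be the mean of $\delta_j,\dots,\delta_{j+l-1}$, for $1\le l\le\Lambda$. For $i$ among these $l$ indices, $|\langle\delta_i-m_l,m_l\rangle|$ is at most $\kappa$ if $i$ is unmarked, and at most 2 in any case. Averaging over the first $l'$ of them gives

$$\big|\langle m_{l'},m_l\rangle-\|m_l\|^2\big|\le3\kappa\qquad(l'\le l\le\Lambda). \tag{3.10}$$

The difference $m_{l+1}-m_l=(\delta_{j+l}-m_l)/(l+1)$ has norm at most $\kappa$. For $l\le N^{1/3}$ this is because $j$ is not rough, and for larger $l$ it is because $2/(l+1)\le\kappa$. So $\|m_l\|^2$ changes by at most $2\kappa$ at a time. It starts at or above $1/16$ by (3.4), and ends at or below $1/64$ by (3.9).

Let $l_i$ be the first $l$ with $\|m_l\|^2\le y_i$. Then $l_0\le\dots\le l_n$, and $\|m_{l_i}\|^2$ is within $2\kappa$ of $y_i$. By (3.10), the Gram matrix of $m_{l_0},\dots,m_{l_n}$ is entrywise within $5\kappa$ of $(y_{\max\{i,i'\}})$, so it is nonsingular. That is impossible for $n+1$ vectors in $H$.

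*Step 2: the numbers $N_L$.*

Lay blocks from Step 1 end to end, starting at $j=1$, until more than $N/2$ indices are covered. This exhibits more than $\kappa N/2$ marked indices. At least $\kappa N/4$ indices are therefore bent but not rough.

For each such $i$, select a block $I$ that makes it bent. Since $i$ is not rough, $|I|>N^{1/3}$. Assign to $i$ the power of two $L$ with $L/2<|I|\le L$, and let $N_L$ count the indices assigned to $L$.

*Step 3: the vortices.*

Let $i$ be assigned to $L$ through $I=\{a+1,\dots,b\}$. Since $m_I=(p_a-p_b)/|I|$, there is $e\in\{a,b\}$ with

$$|\langle\delta_i-m_I,p_e-p_i\rangle|>\kappa L/4.$$

The numbers $|\langle\delta_i-\delta_j,p_e-p_i\rangle|$ for $j\in I$ thus have mean above $\kappa L/4$, and none exceeds $2L$. So at least $\kappa|I|/16\ge\kappa L/32$ of them are $\ge\kappa L/8$. In addition, at least $\kappa L/128$ indices $j'\in I$ have $|j'-e|\le\kappa L/64$. For any such $j$ and $j'$, (3.4) yields

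$$|\langle p_{j'}-p_i,v_j-v_i\rangle|\ge\kappa L/8-\kappa L/32-\kappa L/32=\kappa L/16.$$

Altogether, at least $2^{-12}\kappa^2L^2N_L$ index triples $(i,j',j)$ give triples of points satisfying (3.6).

Now sum the left side of (3.7) over all ordered triples of indices in $\{1,\dots,N\}$ whose mutual differences are less than $L$. By (3.5), the total is at most

$$3\cdot2L\cdot2\sum_{l<L}5l^2\le20L^4.$$

Hence one of our triples satisfies (3.7) with $\tau=c_1N_L$, where $c_1=2^{-17}\kappa^2$. □

The turning might still be spread over many values of $L$, with every $N_L$ small. Definability rules this out.

**Lemma 3.5** (one turning time predominates). *There is $c_2\in(0,1)$, depending only on $G$, such that every plateau as in Lemma 3.4 contains an $(s,L,c_2N)$-vortex with $N^{1/3}\le L\le2\Lambda$.*

**Proof.** All the $p_j$ lie in the ball of radius $Ns$ around $p_0$. For $\tau\in(0,N]$, consider the powers of two $L\le N$ for which $G$ has an $(s,L,\tau)$-vortex with its three $p$-components in that ball. We claim that their number is at most

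$$C\sqrt{N/\tau}, \tag{3.11}$$

where $C$ depends only on $G$.

Let $\sigma$ be the constant $\sigma_\theta$ for $\theta=1$. At most $1+\log_2(N/(\sigma\tau))$ powers of two lie in $(\sigma\tau,N]$, which is within the bound (3.11).

Consider then all real $L\le\sigma\tau$ for which such a vortex exists. By (T1) and (T2), a vortex can be selected definably in terms of $L$ and the real parameters $(s,\tau,N,p_0)$. By (T3), these $L$ form a bounded number of points and intervals, on each of which the coordinates of position, velocity and shape are monotone. On each piece the three total variations are then at most $CNs$, $Cs$ and $C$.

Suppose a piece contains $q+1\ge2$ powers of two. It then contains $q$ nonoverlapping intervals $[L,2L]$. On one of them the variations are at most $3CNs/q$, $3Cs/q$ and $3C/q$. By Lemma 3.3, either $3C/q>\sigma$ or

$$9C^2Ns^2/q^2\ge\tfrac12\sigma^2\tau s^2.$$

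In both cases $q$ is at most a constant times $\sqrt{N/\tau}$. This proves (3.11).

Arrange the positive $N_L$ as $N_{(1)}\ge N_{(2)}\ge\cdots$. Applying (3.11) with $\tau=c_1N_{(q)}$ gives $N_{(q)}\le CN/q^2$. So there is $q_0$, depending only on $G$, with $\sum_{q>q_0}N_{(q)}\le\kappa N/8$. Then $N_{(1)}\ge\kappa N/(8q_0)$, and we can take $c_2=c_1\kappa/(8q_0)$. □

We now let $s$ vary. The device of selecting a definable curve of worst cases, and using its finite length, comes from the theory of gradient trajectories [10], [2].

**Proposition 3.6** (total length of plateaus). *Let $N(s)$ be the supremum of the durations of the $s$-plateaus with $\|p_j-\bar u\|\le\psi(s)$ for all $j$. There is $C$ such that, for all small $s$,*

$$\sum_{i\ge0}2^{-i}s\,N(2^{-i}s)\le C\big(\psi(s)+s^\gamma\big).$$

**Proof.** Fix a rational $\beta\in(0,(1-\gamma)/3]$, and let $\theta=2^{\beta/2}-1$ and $\sigma=\sigma_\theta$. Define

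$$\Omega(s)=\{p\mid\|p-\bar u\|\le\psi(s),\ (p,v)\in G\text{ for some }v\text{ with }\|v\|\le s\},$$

$$\rho(s)=\sup_{p\in\Omega(s)}\operatorname{dist}(p,\Omega(s/32)).$$

Each $\Omega(s)$ contains $\bar u$, so $\rho(s)$ is finite. Let $\bar\tau(s)$ be the supremum of the $\tau$ for which there is an $(s,L,\tau)$-vortex with $s^{-\beta}\le L\le\sigma\tau$ and all $\|p_i-\bar u\|\le\psi(s)$. If there is none, put $\bar\tau(s)=0$.

*Step 1: for small $s$,*

$$sN(s)\le s^\gamma+C\rho(s)+Cs\bar\tau(s). \tag{3.12}$$

Take a plateau as in the definition of $N(s)$, of duration $N$. We may suppose $N>s^{\gamma-1}$. Put $\Lambda=\lfloor\sigma c_2N/2\rfloor$. For small $s$ we have $N\ge N_0$ and $\Lambda\ge\sigma c_2N/4\ge1$.

If (3.9) holds, Lemma 3.5 provides an $(s,L,c_2N)$-vortex with $s^{-\beta}\le N^{1/3}\le L\le\sigma c_2N$. Thus $c_2N\le\bar\tau(s)$.

Otherwise $\|p_a-p_{a+\Lambda}\|>\Lambda s/8$ for some $a$. Take any $(p,v)\in G$ with $\|v\|\le s/32$. Monotonicity and (3.4) give

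$$\|p_j-p\|\le\|p_j-p+v_j-v\|=\|p_{j-1}-p+(v_j-\delta_j)-v\|\le\|p_{j-1}-p\|+s/16.$$

Therefore $\Lambda s/8<2\|p_a-p\|+\Lambda s/16$. Since $p_a\in\Omega(s)$, this shows $\Lambda s\le32\rho(s)$, and (3.12) is proved.

*Step 2: summing $\rho$.*

By (T2), select $p(s)\in\Omega(s)$ definably, at distance at least $\rho(s)/2$ from $\Omega(s/32)$. Then $\rho(s)\le2\|p(s)-p(s/32)\|$. By (T3), for small $s$ this curve has variation at most $C\psi(s)$ on $(0,s]$. The intervals $(2^{-i-5}s,2^{-i}s]$ cover each point at most five times, so

$$\sum_{i\ge0}\rho(2^{-i}s)\le C\psi(s). \tag{3.13}$$

*Step 3: summing $s\bar\tau(s)$.*

By (T1), $\bar\tau$ is either zero for all small $s$ or positive for all small $s$. In the second case, select definably an $(s,L(s),\tau(s))$-vortex as in the definition of $\bar\tau(s)$, with

$$\tau(s)\ge\min\{\bar\tau(s)/2,\ s^{-2}\}.$$

Near 0, the functions $L$ and $\tau$ and all coordinates of position, velocity and shape are continuous and monotone. Both $L$ and $\tau$ tend to $\infty$ as $s\to0$, so they are strictly decreasing there.

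The inequality $L(s/2)\ge(1+\theta)L(s)$ either holds for all small $s$ or fails for all small $s$. Failure would give $L(2^{-i}s)\le2^{i\beta/2}L(s)$ for all $i$, contradicting $L(t)\ge t^{-\beta}$. Hence the inverse of $L$ maps $[L(s),(1+\theta)L(s)]$ into $[s/2,s]$. Reparametrizing by it produces a family as in Lemma 3.3, with $L=L(s)$ and $\tau=\tau(s)$.

The shape is bounded and has monotone coordinates, so its variation on $(0,s]$ is below $\sigma$ for small $s$. The variation of the velocity is at most $Cs$. Let $V(s)$ be the variation of the position on $[s/2,s]$. Lemma 3.3 gives

$$s\tau(s)\le CV(s),$$

while monotonicity of the coordinates gives $\sum_{i\ge0}V(2^{-i}s)\le C\psi(s)$. In particular $\tau(s)<s^{-2}$ for small $s$, which forces $\bar\tau(s)\le2\tau(s)$. Thus

$$\sum_{i\ge0}2^{-i}s\,\bar\tau(2^{-i}s)\le C\psi(s). \tag{3.14}$$

The proposition follows from (3.12)–(3.14). □

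**Proof of Theorem 3.1.** Let $\delta^k=p^{k-1}-p^k$ and $e^k=M_k\delta^k-v^k$. We work in a tail of the sequence where $\frac12I\preceq M_k\preceq2I$ and $\sum\eta_k\le\frac12$. By monotonicity,

$$\|\delta^k\|_{M_k}^2=\langle v^k+e^k,\delta^k\rangle\le\langle v^{k-1}+e^k,\delta^k\rangle,$$

and so $\|v^k+e^k\|_{M_k^{-1}}\le\|v^{k-1}+e^k\|_{M_k^{-1}}$. By (3.2), the numbers $t_k=\|v^k\|_{M_k^{-1}}$ then satisfy

$$t_k\le t_{k-1}+C\eta_k(t_{k-1}+t_k).$$

Since $\eta_k$ is summable and $M_k\to I$, the second inequality in (3.3) follows.

Fix a large $k$. If $v^k=0$, all later residuals vanish and nothing remains to be proved. Otherwise let $s^{(i)}=2^{-i}\cdot\frac32\|v^k\|$, and let $k_i$ be the first $j\ge k$ with $\|v^j\|\le\frac23s^{(i)}$. The blocks $k_i\le j<k_{i+1}$ contain every $j\ge k$ with $v^j\ne0$. On such a block, with $s=s^{(i)}$,

$$s/3<\|v^j\|\le3s/4,\qquad\|p^j-\bar u\|\le\psi(s).$$

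We check that each nonempty block, renumbered $0,\dots,N$ and written with subscripts, is an $s$-plateau. For $j\ge1$ we have $\delta_j=M_j^{-1}(v_j+e_j)$ with $\|e_j\|\le2\eta_js$. This gives (3.4) when $k$ is large.

For (3.5), fix $l$ and put $x_j=p_j-p_{j+l}$. Then $\|x_j\|\le ls$ and $x_{j-1}=x_j+\delta_j-\delta_{j+l}$. For $1\le j\le N-l$,

$$\|x_{j-1}\|_{M_j}^2-\|x_j\|_{M_j}^2=2K(g_j,g_{j+l})+\|\delta_j-\delta_{j+l}\|_{M_j}^2+2\langle f_j,x_j\rangle,$$

where $f_j=e_j-e_{j+l}+(M_{j+l}-M_j)\delta_{j+l}$. We have $\sum_j\|f_j\|\le(2+l/2)s\le3ls$. The left sides sum to at most $\|x_0\|_{M_1}^2+l^2s^2\sum_j\eta_j\le3l^2s^2$. Consequently

$$\sum_{j=1}^{N-l}\Big(2K(g_j,g_{j+l})+\tfrac12\|\delta_j-\delta_{j+l}\|^2\Big)\le9l^2s^2,$$

which implies (3.5).

It follows that

$$\sum_{j\ge k}\|v^j\|\le\sum_{i\ge0}s^{(i)}\big(N(s^{(i)})+1\big),$$

and Proposition 3.6 gives the first inequality in (3.3). When $M_k\equiv I$ and $\eta_k\equiv0$, the only requirement on $k$ in this argument is that $s^{(0)}$ be small enough for Proposition 3.6. □

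## 4 Sharpness and the role of tameness

The exponent in Theorem 2.2 is correct problem by problem, at least when the solution pair is unique.

**Theorem 4.1** (the rate characterizes the order of subregularity). *Suppose $U=\{\bar u\}$ and $\varphi$ is tame at $(\bar z,\bar w)$. Let PDA be executed exactly with a fixed $J_k=J$. For a sufficiently small $r>0$, let $E_k$ be the supremum of $\|u^k-\bar u\|$ over all starting points with $\|u^0-\bar u\|\le r$. Then, for $\gamma\in(0,1)$,*

$$E_k=O\big(k^{-\gamma/(1-\gamma)}\big)\iff T\text{ is subregular of order }\gamma\text{ at }\bar u.$$

*If $\varphi$ is semialgebraic and $T$ is not metrically subregular at $\bar u$, there is a rational $\gamma\in(0,1)$ such that $E_k$ lies between two positive multiples of $k^{-\gamma/(1-\gamma)}$ for all large $k$.*

**Proof.** Here $M_k=M$ and $u^{k+1}=(I+M^{-1}T)^{-1}u^k$. Both $\|u^k-\bar u\|_M$ and $\|u^{k+1}-u^k\|_M$ are nonincreasing. For small $r$, every $(p^k,v^k)$ is therefore as close as we wish to $(\bar u,0)$, and $\|p^k-\bar u\|\le\mu(\|v^k\|)$. By the last sentence of Theorem 3.1, (2.10) holds for all $k\ge0$ with constants independent of $u^0$. Under subregularity of order $\gamma$, so does (2.12), and the upper bound on $E_k$ follows.

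For the converse, take $(p,v)$ as in (2.4) with $s$ small. Then $u^0=p+M^{-1}v$ is within $\mu(s)+Cs\le r$ of $\bar u$. It leads to $u^1=p$, and all steps have length at most $Cs$. Hence

$$\mu(s)\le E_k+Cks\qquad\text{for all small }s\text{ and all }k\ge1. \tag{4.1}$$

If $E_k=O(k^{-\gamma/(1-\gamma)})$, the choice $k=\lceil s^{\gamma-1}\rceil$ gives $\mu(s)=O(s^\gamma)$.

In the semialgebraic case without metric subregularity, $\mu(s)$ is asymptotic to a positive multiple of $s^\gamma$ for some rational $\gamma\in(0,1)$. Taking $s$ in (4.1) to be a small multiple of $k^{-1/(1-\gamma)}$ gives the lower bound. □

For general convex functions the older exponent (1.2) is the right one, even in the plane. Slow rotations are the familiar source of lower bounds for these methods, either in infinite dimensions [5] or with a problem chosen for each iteration count [9]. The following example nests infinitely many of them at different scales.

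**Example 4.2** (failure without tameness). *Let $H=\mathbb R^2$, $S=\mathbb R\times\{0\}$ and $\gamma\in(0,1)$. There is a finite convex $\varphi$, with $U=\{0\}$ and $T$ subregular of order $\gamma$ at 0, such that exact PDA with $J_k=I$ and $u^0=(1,0)$ has*

$$\limsup_{k\to\infty}\,k^{\gamma/(2(1-\gamma))}\|u^k\|>0.$$

*If $\gamma<1/2$, the path has infinite length.*

**Detail.** Let $a_1=1$ and $0<a_{j+1}\le a_j/2$, with the $a_j$ to be specified. Put $\omega_j=a_j^{(1-\gamma)/\gamma}$ and

$$\varphi(x,y)=\sup_{j\ge1}\ a_j\big(|y-\omega_jx|-\omega_ja_{j+1}\big).$$

Then $\varphi\ge0=\varphi(0)$, and hence $\varphi^*\ge0$ and $0\in U$.

We first verify subregularity. A pair $(\zeta,w)\in\partial\varphi(x,y)$ corresponds to $p=(x,w)$ and $v=(\zeta,y)$, and

$$\varphi(x,y)+\varphi^*(\zeta,w)=\langle p,v\rangle.$$

Suppose $t=\max\{|x|,|w|\}\in(0,2]$, and choose $j$ with $2a_{j+1}<t\le2a_j$. If $t=|x|$, the $j$th term gives $\varphi(x,y)\ge a_j(\omega_jt/2-\|v\|)$. If $t=|w|$, the same lower bound holds for $\varphi^*(\zeta,w)$, because $\varphi\le a_ja_{j+1}\omega_j$ at the points $\pm a_j(1,\omega_j)$. Since $\langle p,v\rangle\le3a_j\|v\|$, in both cases

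$$\|v\|\ge\omega_jt/8\ge\tfrac14(t/2)^{1/\gamma}. \tag{4.2}$$

Thus 0 is isolated in the convex set $U$, so $U=\{0\}$, and $T$ is subregular of order $\gamma$.

Now suppose $a_1,\dots,a_j$ have been chosen, and let $\varphi_j$ be the function obtained by setting all later $a_i$ to zero. It majorizes $a_j|y-\omega_jx|$, and it vanishes at $(x,\omega_jx)$ when $|x|\le a_j$. Therefore

$$(-\omega_jw,w)\in\partial\varphi_j(x,\omega_jx)\qquad\text{when }|x|,|w|\le a_j.$$

The partial inverse of $\partial\varphi_j$ thus has the continuous selection $(x,w)\mapsto\omega_j(-w,x)$ on the open disk of radius $a_j$. Being monotone, it coincides with that selection there.

For the iterates generated by $\varphi_j$, it follows that $\|u^k\|^2=(1+\omega_j^2)\|u^{k+1}\|^2$ whenever $\|u^{k+1}\|<a_j$. By induction, $\|u^k\|\ge a_j(1+\omega_j^2)^{-k/2}$ for all $k$. At $k_j=\lfloor\omega_j^{-2}\rfloor$ this gives $\|u^{k_j}\|\ge a_je^{-1/2}>a_j/2$.

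Whatever the later choices, $|\varphi-\varphi_j|\le a_{j+1}(1+|x|+|y|)$. Locally uniform convergence of finite convex functions entails convergence of their proximal mappings [18, Chapter 12]. So $a_{j+1}$ can be chosen small enough that the iterates for $\varphi$ also satisfy

$$\|u^{k_j}\|\ge a_j/2\ge\tfrac12(2k_j)^{-\gamma/(2(1-\gamma))}.$$

Doing this for every $j$ proves the first assertion.

The residuals are nonincreasing, so by (4.2) the first $k_j$ steps have total length at least

$$k_j\|v^{k_j-1}\|\ge c\,\omega_j^{-2}a_j^{1/\gamma}=c\,a_j^{(2\gamma-1)/\gamma}.$$

This is unbounded when $\gamma<1/2$. □

Several limitations remain. The constants in Theorem 2.2 come from o-minimality and are not explicit. They cannot be uniform over all tame problems, since a single slow rotation keeps the residual of order $1/\sqrt k$ at any prescribed $k$ [9]. When metric subregularity does hold, the linear rate of [17] is the better statement, and we have not changed it. The proof uses the relative stopping criterion (2.2), and it says nothing about the weaker absolute criterion that suffices in [17] for mere convergence. Finally, rates that are uniform in the starting point have been established only for exact steps, a fixed metric and a unique solution pair.
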